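# Money or Friends: A Cube-Root Law for Stability in Hedonic Project Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hedonic project game, an agent receives an equal share of her project's reward and also values the colleagues who join her. The known guarantee of a pure Nash equilibrium assumes that everyone converts friendship into money at the same rate. We ask how much stability survives when these rates are personal and differ by a factor of up to $\kappa$. For symmetric non-negative preferences, we show that the best approximation factor that can be guaranteed for a pure equilibrium is $\Theta(\min\{n,\kappa^{1/3}\})$, where $n$ is the number of agents, and we attain it in polynomial time. This bound is beyond the reach of approximate potential functions, which we show can guarantee the factor $\sqrt\kappa$ and nothing smaller. Agents who move only for gains of a factor $\Omega(\sqrt{\kappa/\log\kappa})$ can even be forced to cycle forever. Thus there is a polynomial gap between the stability that a planner can arrange and the stability that improvement dynamics guarantee.

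## 1 INTRODUCTION

A department has posted its projects for the year, and two of your colleagues cannot settle. One needs the funding, and would take an empty project to keep its whole budget. The other would gladly give up half a budget to work beside her. Whenever the first moves, the second follows, and then the first moves again. Their friendship is mutual. They disagree only about what it is worth in money. If a whole department disagrees in this way, how close to stable can it be made? Would its members get there on their own?

In the *hedonic project games* of Valizadeh et al. [2026], a single coefficient $\gamma$ converts preference scores into units of reward. Together with symmetric preferences, this makes the game an exact potential game. We give each agent her own coefficient $\gamma_i$, and write $\kappa$ for the ratio of the largest to the smallest. The change has no effect on either parent model. In a project game the coefficients multiply zero, and in a hedonic game they only rescale utilities. Once rewards and preferences are combined, however, exact pure equilibria can disappear for any $\kappa>1$.

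We therefore study *$\alpha$-equilibria*, in which no agent can multiply her utility by more than $\alpha$. Replacing all rates by a common intermediate rate gives a $\sqrt\kappa$-equilibrium. Our main result is that the correct exponent is $1/3$. Table 1 compares this with the guarantees for improvement dynamics.

**Table 1:** Smallest factor $\alpha$ for which each property holds in all games with rate ratio at most $\kappa$.

| Property | Threshold | Result |
|---|---|---|
| An $\alpha$-equilibrium exists, and can be found in polynomial time | $\Theta(\kappa^{1/3})$ | Theorem 2 |
| Every sequence of $\alpha$-improving moves is finite | exactly $\sqrt\kappa$ | Theorem 3 |
| From every profile, some such sequence reaches an $\alpha$-equilibrium | between $\Omega(\sqrt{\kappa/\log\kappa})$ and $\sqrt\kappa$ | Theorem 4 |

The exponent has a simple source. A common rate can be wrong by a factor $\alpha$ in either direction, which accounts for $\kappa=\alpha^2$. The third factor comes from equal sharing: diluting one agent's reward by a factor $\alpha$ takes about $\alpha$ followers. Our algorithm sometimes moves a money-minded agent against the potential of the common-rate game, and charges the loss to the crowd that later dislodges her. The main difficulty is that one crowd can travel between projects and dislodge many agents. We handle it by refilling the places that the crowd has left.

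## 2 RELATED WORKS

Hedonic project games [Valizadeh et al., 2025, 2026] combine project games [Bilò et al., 2023] with additively separable hedonic games [Bogomolnaia and Jackson, 2002]. Their potential adds the hedonic potential to that of Rosenthal [1973]. Valizadeh et al. [2026] also discuss nearly symmetric preferences, with an additive error for mixed equilibria. That error grows with the magnitude of the preferences, so it gives no bound in terms of $\kappa$ alone.

Heterogeneity is known to be mild when only one of the two forces is present. Singleton congestion games with player-specific payoffs have pure equilibria, although improvement paths may cycle [Milchtaich, 1996]. The closest work to ours is that of Anshelevich and Sekar [2014], whose agents have non-negative, possibly asymmetric friendships and *fixed* personal values for projects. They compute a $1.618$-equilibrium, and give a potential when the asymmetry comes from agent weights. Our lower bound shows that sharing the rewards rules out any constant factor. Personal trade-offs between two objectives also appear in Feldotto et al. [2016], for latency and bottleneck costs.

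The standard tool for proving that approximate pure equilibria exist is an approximate potential [Chen and Roughgarden, 2009, Caragiannis and Fanelli, 2019, Giannakopoulos and Poças, 2020]. For weighted congestion games with general costs, this tool is optimal up to a logarithmic factor [Christodoulou et al., 2020]. In our setting it loses a factor of order $\kappa^{1/6}$.

We borrow two algorithmic ideas. Caragiannis et al. [2011] run improvement moves in a surrogate potential game and organise them by scale. Anshelevich and Sekar [2014] start with everyone on one strategy. We know of no earlier work on personal rates in hedonic project games.

## 3 DEFINITIONS AND NOTATION

Section 3.1 defines the game, and Section 3.2 gives the lower bound and the baseline upper bounds. Section 3.3 presents and analyses the algorithm.

### 3.1 GAME MODEL WITH PERSONAL RATES

Let $N$ be a set of $n$ agents and $M$ a finite set of at least two projects. Project $j$ has reward $r(j)>0$, and $R=\max_j r(j)$. A profile $\mathbf s\in M^n$ induces coalitions $C_j=\{i:s_i=j\}$ of sizes $n_j$. Preferences satisfy $p_i(k)=p_k(i)\ge0$ and $p_i(i)=0$. Non-negativity keeps utilities positive, so that multiplicative approximation is meaningful. The *share* and the *friendship* of agent $i$ are

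$$x_i(\mathbf s)=\frac{r(s_i)}{n_{s_i}},\qquad f_i(\mathbf s)=\sum_{k\in C_{s_i}}p_i(k).$$

**Definition 1.** *In a hedonic project game with personal rates, agent $i$ has a rate $\gamma_i>0$ and utility*

$$u_i(\mathbf s)=x_i(\mathbf s)+\gamma_i f_i(\mathbf s).$$

*The* spread *of the game is $\kappa=\max_i\gamma_i/\min_i\gamma_i$.*

**Definition 2.** *For $\alpha\ge1$, a move of agent $i$ to a project $j\ne s_i$ is $\alpha$-improving if $u_i(j,\mathbf s_{-i})>\alpha\,u_i(\mathbf s)$. A profile with no such move is an $\alpha$-equilibrium. An $\alpha$-approximate potential is a function of the profile that strictly increases along every $\alpha$-improving move.*

Multiplying all preferences by a constant and dividing all rates by the same constant leaves utilities unchanged. We may therefore place the rates in any interval whose endpoints have ratio $\kappa$.

### 3.2 EXISTENCE OF AN APPROXIMATE EQUILIBRIUM

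**Example 1.** Take two projects of reward $1$ and two agents with rates $1$ and $\kappa>1$. Let their mutual preference be $w\in(1/(2\kappa),1/2)$. If they are together, the first gains by leaving. If they are apart, the second gains by following. Hence there is no pure Nash equilibrium.

Adding followers makes the instability large.

**Proposition 1.** *For every integer $q\ge2$ and every $\kappa\ge q^3$, some game with $q$ agents, two projects and spread $\kappa$ has no $(q/2)$-equilibrium.*

*Proof.* Both rewards are $1$. A leader has rate $1$, and $q-1$ followers have rate $\kappa$. Each leader–follower pair has preference $1/q^2$, and all other preferences are zero. A follower separated from the leader has utility at most $1$, and obtains more than $\kappa/q^2\ge q$ by joining her. If nobody is separated, the leader has utility below $2/q$, and obtains $1$ by leaving. ∎

For upper bounds we use the *reference utility* $v_i=x_i+f_i$. It satisfies

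$$\min\{1,\gamma_i\}\,v_i\le u_i\le\max\{1,\gamma_i\}\,v_i. \tag{1}$$

Write $H_z=\sum_{h=1}^z1/h$, and let

$$\Phi_r(\mathbf s)=\sum_j r(j)H_{n_j},\qquad \Phi_p(\mathbf s)=\sum_j\sum_{\{i,k\}\subseteq C_j}p_i(k).$$

A move changes $\Phi_r$ by the change in the mover's share, and $\Phi_p$ by the change in her friendship. Thus $\Phi=\Phi_r+\Phi_p$ is an exact potential for the reference utilities [Valizadeh et al., 2026, Lemma 1]. Note that $0\le\Phi_r\le nR$.

**Lemma 1.** *Every game has a $\sqrt\kappa$-approximate potential. Moreover, placing all agents on a project of reward $R$ gives an $n$-equilibrium.*

*Proof.* Place the rates in $[\kappa^{-1/2},\kappa^{1/2}]$. By (1), a $\sqrt\kappa$-improving move strictly increases $v_i$, and hence $\Phi$. In the stated profile, every agent has at least $R/n$, and a deviation yields at most $R$. ∎

### 3.3 THE CONTRACT ALGORITHM

Fix any $B\ge\kappa^{1/3}$, put $\tau=32B$, and place the rates in $[B^{-2},B]$. By (1),

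$$v_i\le B^2u_i,\qquad \gamma_iv_i\le Bu_i. \tag{2}$$

The largest share on offer to a newcomer is

$$\lambda(\mathbf s)=\max_j\frac{r(j)}{n_j+1}\in\Big[\frac R{n+1},\,R\Big].$$

The *level* of $\mathbf s$ is the power of two $\ell$ with $\ell\le\lambda(\mathbf s)<2\ell$. Throughout, powers of two may have negative exponents.

#### 3.3.1 Posts and Contracts

For each power of two $g$, project $j$ has $\lfloor r(j)/g\rfloor$ *posts* of *grade* $g$. A post is *closed* or *open*. An open post is either *vacant* or held by one member of $C_j$, and an agent holds at most one post. Summing a geometric series shows that, for every $y>0$,

$$\text{project } j\text{ has at most }2r(j)/y\text{ posts of grade at least }y. \tag{3}$$

Hiring agent $i$ to a post of grade $g$ starts a *contract* of grade $g$, whose *price* is

$$\frac{g}{4\tau\gamma_i}\le\frac{gB}{128}. \tag{4}$$

She may be transferred to other posts of that grade under the same contract. When the contract ends, her post becomes vacant, but this does not itself move her. Let $g_i$ and $c_i$ be the grade and price of her current contract, both zero if she has none. Contracts are only bookkeeping and do not affect utilities.

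A *state* consists of a profile together with the status of all posts and contracts. In a state of level $\ell$, agent $i$ is *poor* if

$$u_i<\frac1{4\tau}\max\Big\{\ell,\ \frac{g_i}{6\tau}\Big\}. \tag{5}$$

---

**Algorithm 1** Contract algorithm

Start with all agents on a project of reward $R$ and all posts closed. Repeat the following *step*, resolving choices arbitrarily.

1. **Free move.** If some agent $i$ has $\max_{j\ne s_i}v_i(j,\mathbf s_{-i})>\max\{2v_i(\mathbf s),8c_i\}$, end her contract, if any, and move her to a maximising project.
2. Otherwise the state is *quiet*. Let $\ell$ be its level. If nobody is poor, **return** $\mathbf s$. Else choose a poor agent $i$ and apply the first case that fits.
   - **Hire**, if $g_i<\ell$. End her contract, if any. Close every grade-$\ell$ post that is vacant or belongs to a project $j$ with $n_j>\tau r(j)/\ell$. The holders of these posts are *dismissed*, meaning that their contracts end. Then move $i$ to a project attaining $\lambda(\mathbf s)$, open a closed grade-$\ell$ post there, and hire her to it.
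   - **Transfer**, if some project $j$ with $n_j<2\tau r(j)/g_i$ has a vacant post of grade $g_i$. Move $i$ to that post, leaving her old post vacant.
   - **Release**, otherwise. End her contract.

---

**Lemma 2.** *The steps are well defined, and the following hold.*

1. *In a quiet state, $\lambda\le\max\{2v_i,8c_i\}$ for every $i$. After a free move or a hire, the mover's reference utility is at least the value of $\lambda$ before the move.*
2. *A hire at level $\ell$ changes the agent's project, and her new project $j$ then has at most $r(j)/\ell$ members. Her reference utility before the hire is less than the new price.*
3. *An agent about to be transferred or released is on a project $j$ with $n_j>4\tau r(j)/g_i$. A transfer at level $\ell$ changes her project, and before it she has $u_i<\ell/(4\tau)$ and $v_i<\ell B/128$.*

*Proof.* (1) Let $j$ attain $\lambda$. If $j=s_i$, then $v_i>\lambda$. Otherwise $v_i(j,\mathbf s_{-i})\ge\lambda$. This proves the claims about quiet states and free moves. A hired agent receives the share $\lambda$.

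(2) Since $g_i<\ell$, (5) gives $x_i\le u_i<\ell/(4\tau)$. Hence her own project does not attain $\lambda$. The destination satisfies $n_j+1\le r(j)/\ell$, so it has more grade-$\ell$ posts than members. Vacant posts of this grade have just been closed, so a closed one is available.

Every hired agent has $\gamma_i<1$. Indeed, before her first hire she has no contract, so part 1 gives $v_i\ge\ell/2>u_i$. By (1), before any hire she therefore has $v_i\le u_i/\gamma_i<\ell/(4\tau\gamma_i)$.

(3) Since $g_i\ge\ell$, (5) gives $x_i<g_i/(4\tau)$. This is the first claim, and it excludes her own project as a destination. A destination $j$ has a post of grade $g_i$, so $r(j)/g_i\ge1$ and $n_j+1<3\tau r(j)/g_i$. Hence $\lambda>g_i/(3\tau)$ and $\ell>g_i/(6\tau)$. Now (5) gives $u_i<\ell/(4\tau)$, and (2) gives the bound on $v_i$. ∎

**Proposition 2.** *A profile returned by Algorithm 1 is a $1792B$-equilibrium.*

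*Proof.* Nobody is poor, so $\lambda<2\ell\le8\tau u_i$ and $8\gamma_ic_i=2g_i/\tau\le48\tau u_i$. By quietness and (2), every $j\ne s_i$ satisfies

$$u_i(j,\mathbf s_{-i})\le\lambda+\gamma_iv_i(j,\mathbf s_{-i})\le\lambda+\max\{2Bu_i,\,8\gamma_ic_i\}\le56\tau u_i=1792B\,u_i.\qquad∎$$

#### 3.3.2 Accounts and Budgets

It remains to prove termination. Fix any finite initial segment of a run. All quantities below refer to this segment.

For each move, let $x^-,f^-,v^-$ and $x^+,f^+,v^+$ be the mover's values before and after it. Define:

- $V$, the sum of $v^+$ over all moves;
- $P$, the sum of the prices of all contracts;
- $Q$, the sum of $\ell B/128$ over all transfers, where $\ell$ is the level at the transfer.

A *stay* is a maximal period during which a given agent remains on one project. Its *peak* is her largest reference utility in that period. An *account* is a stay or a contract. The *budget* of a stay is the smaller of $R$ and twice its peak. The budget of a contract is eight times its price.

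Let $S$ be the sum of all budgets, and let $A(\ell)$ be the number of accounts with budget at least $\ell$. Summing over powers of two gives

$$\sum_\ell\ell\,A(\ell)\le2S. \tag{6}$$

**Lemma 3.** *We have $V\le2(P+Q)+2nR$ and $S\le16(P+Q)+11nR$.*

*Proof.* The initial profile maximises $\Phi_p$, so $\Phi$ has risen by at most $nR$. Hence $V-\sum v^-\le nR$. Free moves have $v^-<v^+/2$. By Lemma 2, hires and transfers contribute at most $P+Q$ to $\sum v^-$. Therefore $V\le V/2+P+Q+nR$, which is the first bound.

A move can raise other agents' reference utilities in two ways. The shares of those left behind rise by at most $x^-$ in total. By symmetry, the friendships of those joined rise by $f^+$ in total. A peak is at most the value at the start of the stay plus all increases during it. Thus the peaks of the stays begun by moves sum to at most

$$\sum(v^++f^++x^-)=2V+\sum(x^--x^+)\le2V+nR,$$

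since the last sum is the net decrease of $\Phi_r$. The $n$ initial stays have total budget at most $nR$. It follows that $S\le4V+3nR+8P$. Substituting the first bound completes the proof. ∎

Call agent $i$ *$\ell$-shielded* if $8c_i\ge\ell$.

**Lemma 4.** *In any state, project $j$ has at most $\tau r(j)/(4\ell)$ members who are $\ell$-shielded. In a quiet state of level $\ell$, the current stay of every agent who is not $\ell$-shielded has budget at least $\ell$.*

*Proof.* By (4), an $\ell$-shielded agent holds a post of grade at least $16\ell/B$. By (3), project $j$ has at most $Br(j)/(8\ell)$ such posts. For the second claim, $8c_i<\ell\le\lambda$, so Lemma 2(1) gives $2v_i\ge\ell$. Also $R\ge\ell$. ∎

#### 3.3.3 Charging the Crowd

The next two lemmas show that each dismissal, transfer or release can be charged to $\Omega(\tau)$ accounts of the corresponding scale.

**Lemma 5.** *For each power of two $\ell$, there are at most $4A(\ell)/\tau$ dismissals of grade $\ell$, and at most $4A(\ell)/\tau$ transfers at level $\ell$.*

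*Proof.* We treat the two kinds of event separately. To each event we attach the post that is given up, its project $j$, and a period of consecutive steps. The period ends just before the step of the event, and so ends in a quiet state of level $\ell$.

For a dismissal, the period begins just after the hire that last opened the post. At that time $n_j\le r(j)/\ell$. At the end, $n_j>\tau r(j)/\ell$.

For a transfer, the period begins just after the agent last took the post, whose grade is some $g\ge\ell$. Whether she came by hire or by transfer, at that time $n_j\le3\tau r(j)/g\le3\tau r(j)/\ell$. At the end, her share is below $\ell/(4\tau)$ by Lemma 2(3), so $n_j>4\tau r(j)/\ell$.

In both cases $C_j$ grows by at least $(\tau-1)r(j)/\ell$ during the period. By Lemma 4, at least $\tau r(j)/(2\ell)$ of its final members arrived during the period and are not $\ell$-shielded at its end. Each of them has a stay at $j$ that began in the period and has budget at least $\ell$.

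For either kind of event, periods attached to the same post are disjoint, and all posts involved have grade at least $\ell$. By (3), a stay at $j$ therefore begins in at most $2r(j)/\ell$ of the periods attached to $j$.

Let $E_j$ be the number of events attached to $j$, and let $A_j$ be the number of stays at $j$ with budget at least $\ell$. Double counting gives

$$E_j\cdot\frac{\tau r(j)}{2\ell}\le A_j\cdot\frac{2r(j)}\ell .$$

Thus $E_j\le4A_j/\tau$, and we sum over $j$. ∎

Releases need a different argument. They may happen while the level is far below the grade, when the current stays of the crowd have small budgets. The transfer rule ensures that many releases can occur only if many posts are crowded *simultaneously*.

**Lemma 6.** *For each power of two $g$, there are at most $2A(g)/\tau$ releases of grade $g$.*

*Proof.* Divide the steps into *epochs*, starting a new epoch with each step that makes a hire of grade $g$. No release of grade $g$ precedes the first epoch.

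Consider an epoch with $d\ge1$ such releases. Let $\sigma$ be the state just before its first step, which is quiet and has level $g$. After that step no grade-$g$ post is vacant. Moreover, every project $j$ that now has an open grade-$g$ post had at most $\tau r(j)/g$ members in $\sigma$.

During the rest of the epoch, no grade-$g$ post is opened or closed. The number of vacant ones never decreases, since transfers preserve it, and each release of grade $g$ increases it. Let $\sigma'$ be the state just after the last of the $d$ releases. At least $d$ grade-$g$ posts are vacant in $\sigma'$.

Each of these posts belongs to a project $j$ with $n_j\ge2\tau r(j)/g$. For the post just vacated, this follows from Lemma 2(3). For the others, it holds because no transfer was possible.

Such a project has at least $\tau r(j)/g$ members in $\sigma'$ who were elsewhere in $\sigma$. By Lemma 4, at least half of this number are not $g$-shielded in $\sigma'$. The project has at most $r(j)/g$ posts of grade $g$. In total, therefore, at least $d\tau/2$ distinct agents have moved since $\sigma$ and are not $g$-shielded in $\sigma'$.

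Each of these agents has an account of budget at least $g$ that ends in this epoch. If she was not $g$-shielded in $\sigma$, take her stay in $\sigma$ and apply Lemma 4. If she was, take the contract that she held in $\sigma$, which must have ended because she is no longer shielded. An account ends in at most one epoch, so summing over epochs proves the claim. ∎

#### 3.3.4 Convergence Analysis

**Theorem 1.** *For any $B\ge\kappa^{1/3}$, Algorithm 1 returns a $1792B$-equilibrium after $O(n^2B)$ steps.*

*Proof.* Since $\tau=32B$, (6) gives

$$\sum_\ell\frac{\ell B}{128}\cdot\frac{A(\ell)}\tau\le\frac S{2048}. \tag{7}$$

By Lemma 5, $Q\le4S/2048$. To bound $P$, we classify contracts by how they end.

- A contract ended by a free move has price less than $v^+/8$. These contribute at most $V/8$.
- A contract ended because its holder is hired again is replaced by one of at least twice the price. These contribute at most $P/2$.
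- Contracts ended by dismissal or release contribute at most $6S/2048$, by (4), (7) and Lemmas 5 and 6.
- At most $n$ contracts are still running. By (4), they contribute at most $nRB/128$.

Hence $P\le V/4+12S/2048+nRB/64$. Put $Z=P+Q$. By Lemma 3 and $B\ge1$,

$$Z\le\frac V4+\frac S{128}+\frac{nRB}{64}\le\frac58Z+\frac{77}{128}\,nRB .$$

Thus $Z<2nRB$, and so $V\le6nRB$.

By Lemma 2(1), each free move or hire adds at least $R/(n+1)$ to $V$. There are therefore at most $6n(n+1)B$ of them. Releases are no more numerous than hires. Each transfer adds more than $RB/(256(n+1))$ to $Q$, so there are at most $512n(n+1)$ transfers.

These bounds hold for every initial segment of the run. The algorithm therefore stops within $O(n^2B)$ steps, and Proposition 2 applies. ∎

**Theorem 2.** *Let $\alpha^*(n,\kappa)$ be the least $\alpha\ge1$ such that every game with at most $n$ agents and spread at most $\kappa$ has an $\alpha$-equilibrium. Then*

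$$\tfrac14\min\{n,\kappa^{1/3}\}\le\alpha^*(n,\kappa)\le\min\{n,\,1792\,\kappa^{1/3}\}.$$

*A profile meeting the upper bound can be found with a number of arithmetic operations polynomial in $n$ and $|M|$.*

*Proof.* For the lower bound, apply Proposition 1 with $q=\lfloor\min\{n,\kappa^{1/3}\}\rfloor$. The case $q=1$ is trivial.

For the upper bound, use Lemma 1 if $n\le1792\kappa^{1/3}$. Otherwise run Algorithm 1 with $B=\kappa^{1/3}<n$, which takes $O(n^3)$ steps. Only grades in $(R/(2n+2),R]$ are used, and each project has $O(n)$ posts of these grades. Each step therefore takes polynomial time. ∎

**Remark 1.** We have not optimised the constant. Theorem 2 determines the order of growth, but for moderate $\kappa$ the factor $\sqrt\kappa$ of Lemma 1 is numerically better.

**Remark 2.** The instability is specific to the sharing rule. Let $X_i$ be independent exponential variables with rates $\gamma_i$. Suppose that member $i$ of coalition $C$ receives the fraction $\Pr[X_i=\max_{k\in C}X_k]$ of the reward. By memorylessness, this fraction equals $\gamma_i$ times her marginal contribution to $\mathbb E\max_{k\in C}X_k$, with $\max\emptyset=0$. A move by $i$ then changes

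$$\sum_jr(j)\,\mathbb E\max_{k\in C_j}X_k+\Phi_p$$

by her utility gain divided by $\gamma_i$, so an exact equilibrium exists. This is the weighted Shapley potential of Hart and Mas-Colell [1989], which Kollias and Roughgarden [2015] used similarly for congestion games.

## 4 ANALYSIS OF IMPROVEMENT DYNAMICS

We return to equal sharing. First we show that no approximate potential, however it is designed, improves on the factor $\sqrt\kappa$ in general.

**Theorem 3.** *Let $\alpha,\kappa\ge1$. Every game of spread at most $\kappa$ has an $\alpha$-approximate potential if and only if $\alpha\ge\sqrt\kappa$. For $\alpha<\sqrt\kappa$, a cycle of $\alpha$-improving moves occurs already with two projects.*

*Proof.* Lemma 1 gives one direction. Suppose $\alpha<\sqrt\kappa$. Choose $c$ with $\alpha/\kappa<c<1/\alpha$, and then a positive integer $t$ with $\alpha(c+1/t)<1$. Since $H_{ta}-H_a\le\ln t$, we can choose $a$ so large that $b=ta$ satisfies $\kappa cH_a/H_b>\alpha$.

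Take two projects of reward $1$, $a$ leaders of rate $1$, and $b$ followers of rate $\kappa$. Leader $i$ and follower $k$ have mutual preference $c/(ikH_b)$. All other preferences are zero. Start with everyone on one project.

Move the leaders to the other project in the order $1,\dots,a$. Before moving, leader $i$ has utility at most $1/b+c/i\le(1/t+c)/i$. Afterwards she has $1/i$.

Next move the followers in the order $b,\dots,1$. Before moving, follower $k$ has utility $1/k$. Afterwards she has more than $\kappa cH_a/(kH_b)>\alpha/k$.

All these moves are $\alpha$-improving, and everyone is now on the other project. Repeating them closes a cycle, which excludes an $\alpha$-approximate potential. ∎

One might hope to avoid cycles by choosing which agent moves next. This can save at most a factor $O(\sqrt{\log\kappa})$.

**Theorem 4.** *Let $\alpha\ge2$, $L=\lfloor3\alpha/2\rfloor$ and $\kappa\ge18\alpha^2H_L$. There is a two-project game of spread $\kappa$ in which, starting with everyone together, exactly one $\alpha$-improving move is available at every stage. In particular, no sequence of such moves from this profile reaches an $\alpha$-equilibrium.*

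*Proof.* Both rewards are $1$. A leader has rate $1$, and followers $1,\dots,L$ have rate $\kappa$. Put

$$e_0=0,\qquad e_h=2/h\quad(1\le h<L),\qquad w_h=\alpha(1/h+e_{h-1})\quad(1\le h\le L).$$

The leader and follower $h$ have mutual preference $w_h/\kappa$. Followers $h$ and $h+1$ have mutual preference $e_h/\kappa$. All other preferences are zero. The leader's preferences sum to at most $3\alpha H_L/\kappa\le1/(6\alpha)$.

For $0\le k\le L$, say that a profile has *type $k$* if exactly the followers $1,\dots,k$ are separated from the leader. We check every agent in such a profile.

- *The leader, when $k=0$.* Her utility is at most $1/(L+1)+1/(6\alpha)<1/\alpha$, and leaving gives $1$. Her move is $\alpha$-improving and leads to type $L$.
- *The leader, when $k\ge1$.* Her utility is at least $1/L\ge2/(3\alpha)$. Moving gives at most $1/2+1/(6\alpha)\le2/3$, so it is not $\alpha$-improving.
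- *Follower $h>k$.* Her utility is at least $w_h$. Moving gives at most $1+e_{h-1}$, which is at most $\alpha w_h$ because $h\le\alpha^2$. It is not $\alpha$-improving.
- *Follower $h<k$.* Her utility is at least $e_{h-1}+e_h$. Moving gives at most $1/2+w_h$, which is at most $\alpha(e_{h-1}+e_h)$ because $h\le2\alpha$. It is not $\alpha$-improving.
- *Follower $k\ge1$.* Her utility is $1/k+e_{k-1}=w_k/\alpha$, and moving gives more than $w_k$. Her move is $\alpha$-improving and leads to type $k-1$.

Thus play passes through the types $0,L,L-1,\dots,1,0,\dots$ forever. ∎

For large $\kappa$, Theorem 4 applies with $\alpha=\Omega(\sqrt{\kappa/\log\kappa})$. By Theorem 1, the same game has an $O(\kappa^{1/3})$-equilibrium, which Algorithm 1 finds from the same starting profile.

## 5 CONCLUSION

When agents value money against friendship at rates that differ by a factor $\kappa$, the best guaranteed stability factor in a hedonic project game is $\Theta(\min\{n,\kappa^{1/3}\})$, and it can be attained in polynomial time. Approximate potentials stop at exactly $\sqrt\kappa$, and scheduling the improving moves does not change that exponent. Three questions remain open: the sharp constant in the cube-root law, the $\sqrt{\log\kappa}$ gap in the last row of Table 1, and the correct exponent when a project's total reward grows with its team.
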